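# Weak Synapses, Dale's Law, and the Duration of Short-Term Memory in Synchronous Spiking Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long $N$ stochastic spiking neurons, updated in synchronous rounds, can hold $K$ bits in their activity when each recurrent synapse has strength at most $w$ relative to the noise. Suppose that $C\le K\le N/C$ and $w\ge C\sqrt K\log K/N$ for a large constant $C$. If every neuron is either excitatory or inhibitory (Dale's law), the longest possible duration $T$ satisfies
$$\Omega(wN^2)\ \le\ K\log T\ \le\ O(wN^2\log^2K).$$
Without the sign constraint, the answer is $\sqrt K\log T=\Theta(wN^2)$. The upper bounds hold for every architecture, code and decoder.

The separation is sharpest at the scaling $w=\Theta(1/\sqrt N)$ of balanced networks. With a large enough leading constant, unconstrained networks hold $\Omega(N)$ bits for $2^{\Omega(N)}$ rounds. No network obeying Dale's law holds that many bits for more than a constant number of rounds. We also give a network that obeys Dale's law and memorizes an arbitrary input after one presentation, at a polylogarithmic loss in the parameters and with no bound on the input synapses.

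Our main tool is a random sketch that follows the state of an arbitrary network. Under Dale's law, the Margulis–Russo formula shows that a small perturbation of the network makes this sketch much more accurate.

**Keywords and phrases** spiking neural networks, short-term memory, Dale's law, random projection, metastability, lower bounds

## 1 Introduction

This paper concerns networks of noisy neurons that keep information in their ongoing activity after a stimulus has disappeared. The weights are fixed, so the firing pattern is the only record of the stimulus, and it is redrawn at random in every round. We want to know how much such a network can remember, and for how long. We call this the *retention problem*.

The question arises from the clustering network of Hitron, Lynch, Musco and Parter [12]. Their short-term memory module keeps an association alive for a prescribed number $t_m$ of rounds. Its synapses are strong: measured against the noise, they grow at least as $\log t_m$, and one spike can determine whether its target fires. The module also accommodates Dale's law in the usual way, by using an excitatory and an inhibitory copy of a neuron whose output is needed with both signs.

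Cortical models typically assume that individual synapses are weak [23]. We show that once the weights are bounded, memory obeys a simple trade-off between size, synaptic strength, content and duration. We also show that the copying step then loses a polynomial factor in the exponent of the duration, and that no other way of satisfying Dale's law avoids a polynomial loss.

### 1.1 Our Results

We use the stochastic spiking neural networks (SNNs) of [15, 12], with weights measured in units of the temperature. An SNN obeys Dale's law. An *unconstrained network* has the same dynamics, but a neuron may have outgoing weights of both signs. A network is *$w$-bounded* if all weights between its $N$ non-input neurons lie in $[-w,w]$. Biases are arbitrary. Section 2 gives the details.

▶ **Definition 1** (Retention). *A network* retains $K$ bits for $T$ rounds *if there are $2^K$ initial states and a decoder with the following property. When the network starts from a uniformly chosen one of these states, the decoder identifies the choice from the state in round $T$ with probability at least $2/3$.*

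Let $T_{\rm snn}$ and $T_{\rm free}$ be the largest such $T$ over $w$-bounded SNNs and $w$-bounded unconstrained networks, respectively. Both depend on $N$, $K$ and $w$. Their behavior is governed by the *gain*
$$\gamma=wN/\sqrt K .$$

▶ **Theorem 2** (Memory Duration). *There is an absolute constant $C$ such that the following hold whenever $C\le K\le N/C$.*

1. *If $\gamma\ge C\log K$, then $\ \Omega\!\left(\frac{wN^2}{K}\right)\le\log T_{\rm snn}\le O\!\left(\frac{wN^2\log^2K}{K}\right)$.*
2. *If $\gamma\ge C$, then $\ \log T_{\rm free}=\Theta\!\left(\frac{wN^2}{\sqrt K}\right)$.*
3. *If $\gamma\le \frac1{C\log(N/K)}$, then $\ T_{\rm snn}\le T_{\rm free}=O(\log(N/K))$.*

Thus, up to logarithmic factors, lasting memory is possible for $\min\{N,w^2N^2\}$ bits and no more. Within that range, Dale's law divides the exponent of the duration by $\tilde\Theta(\sqrt K)$.

**Linear Capacity.** When a constant fraction of a bit is stored per neuron, the effect of Dale's law appears on short time scales.

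▶ **Theorem 3** (Constant versus Exponential Duration). *Fix $\rho\in(0,1]$. Let $K=\lceil\rho N\rceil$ and $w=g/\sqrt N$, with $N$ sufficiently large. The hidden constants below depend only on $\rho$.*

1. *For every $g\ge1$, we have $T_{\rm snn}\le 2^{2^{O(g)}}$. This bound does not depend on $N$.*
2. *If $\rho\le1/(2C)$ and $g_0\le g\le\log N$, for an absolute constant $g_0$, then*
$$T_{\rm snn}=2^{2^{\Theta(g)}}\qquad\text{and}\qquad T_{\rm free}=2^{\Theta(gN)}.$$

**Memorizing a Presented Input.** Definition 1 does not charge for writing or reading, which strengthens the upper bounds on $T$. At a polylogarithmic loss, an SNN can do both itself.

▶ **Theorem 4** (Memory Module). *There is a constant $C'$ such that the following holds for $N\ge C'$, $1\le K\le N/\log^{C'}N$ and $\gamma\ge\log^{C'}N$. There is a randomly wired $w$-bounded SNN with nonnegative biases and at most $N$ non-input neurons, of which $K$ are outputs. It has $2K$ excitatory input neurons, whose outgoing weights are not bounded by $w$.*

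*Fix any $u\in\{0,1\}^K$. Start with all non-input neurons silent, present $(u,\mathbf 1-u)$ in round $0$, and give no further input. Then in any fixed round $t$ with*
$$\log^{C'}N\le t\le\exp\!\left(\frac{wN^2}{K\log^{C'}N}\right),$$
*the outputs equal $u$ with probability at least $1-1/N$ over the wiring and the spikes.*

**Overview and Scope.** The proofs have three parts.

- Section 3 stores information in words that have nearly the same random projection.
- Section 4 is the main technical contribution. It shows that, with a probability that we can bound from below, any network passes through a state described by a short sketch.
- Section 5 stores an arbitrary word together with its sketch, the sketch of that sketch, and so on.

We leave open the factor $\log^2K$ in Theorem 2(1) and the logarithmic windows of $\gamma$ between the cases of that theorem. Unlike [12], we do not require the memory to be released at a set time. Our proofs use synchronous rounds in an essential way, and we make no claim about asynchronous networks.

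### 1.2 Comparison to Previous Work

#### 1.2.1 Broader Agenda: Resource Bounds for Spiking Networks

Work on SNNs has mainly measured the number of neurons and rounds needed for a task, such as winner-take-all [15], timing and counting [13], or clustering [12]. Weights there can be scaled freely, so neurons can be made almost deterministic. We treat synaptic strength as a third resource. Definition 1 is in the spirit of Taylor's memories built from unreliable components [22].

In neuroscience, Burak and Fiete [6] bound the rate of diffusion along continuous attractors. Koyluoglu et al. [14] use such networks as channels to derive limits on recall. Our upper bounds do not assume attractors of any kind, and the code may change from round to round.

#### 1.2.2 Connections to Attractor Networks and Spin Glasses

Hillar and Tran [11] construct Hopfield networks with $2^{\Omega(\sqrt N)}$ robust states. Chaudhuri and Fiete [7] reach $2^{\Omega(N)}$ with sparse expander networks. One can weaken the synapses of a bounded-degree network on $K$ neurons by replicating each neuron $N/K$ times. The resulting synaptic inputs have size $O(wN/K)$, so they exceed the noise only for $K=O(wN)$. At $w=1/\sqrt N$ this is about $\sqrt N$ bits, whereas Theorem 2(1) applies to $\Omega(N/\log^2N)$ bits.

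The closest precedent for the construction in Theorem 2(2) comes from spin glasses. The Sherrington–Kirkpatrick model has *gapped* states [17, 8]. Sellke [19] combines these with a bound on the norms of small submatrices to prove that low-temperature Glauber dynamics mixes exponentially slowly. Lemma 7 uses the same mechanism. Those works do not consider Dale's law, and they do not bound the duration over all weight matrices.

#### 1.2.3 Connections to Sign-Consistent Compression and Balanced Networks

Allen-Zhu, Gelashvili, Micali and Shavit [2] show that sign consistency has a cost for a single linear map. The cost is about a logarithmic factor for Johnson–Lindenstrauss matrices and is quadratic in the sparsity for restricted isometries. Our separation concerns nonlinear recurrent networks with hidden neurons, where copying neurons is allowed. We know of no earlier separation of this kind for memory duration.

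The $1/\sqrt N$ scaling in Theorem 3 is that of densely connected balanced networks [23], and it has experimental support [3]. In asynchronous models, inhibition can track and cancel shared fluctuations [18]. In a synchronous SNN, a fluctuation reaches all of its targets before any neuron can respond to it.

## 2 Computational Model and Preliminaries

**Network Structure.** A network on $N$ non-input neurons consists of a weight matrix $W\in\mathbb R^{N\times N}$ and a bias vector $b\in\mathbb R^N$. The entry $W_{ij}$ is the weight from $j$ to $i$. In an SNN, column $j$ is either nonnegative ($j$ is *excitatory*) or nonpositive ($j$ is *inhibitory*).

**Network Dynamics.** Let $\sigma(h)=1/(1+e^{-h})$. For $h\in\mathbb R^N$, let $P_h$ be the product distribution on $\{0,1\}^N$ with means $\sigma(h(i))$. Given the past, the state $x_t$ in round $t$ has distribution $P_{h_t}$, where
$$h_t=Wx_{t-1}-b$$
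is the vector of potentials. This is the model of [12] with weights and biases divided by the temperature.

Input neurons add to the potentials, so a negative bias can be realized by a steadily firing input. The upper bounds on $T$ hold verbatim if $b$ varies with time independently of the stored message.

**Notation and Standard Facts.** We write $\log$ for $\log_2$. Entropy $H$ and mutual information $I$ are in bits, and the divergence $\mathrm{KL}$ is in nats. Define
$$J(h,h')=\sum_i\big(h(i)-h'(i)\big)\big(\sigma(h(i))-\sigma(h'(i))\big)=\mathrm{KL}(P_h\|P_{h'})+\mathrm{KL}(P_{h'}\|P_h).$$
For distributions $\nu,\nu'$ and an event $A$, data processing gives
$$\mathrm{KL}(\nu\|\nu')\ \ge\ \nu(A)\ln\frac1{\nu'(A)}-\ln2. \tag{1}$$
A random subset of $[N]$ with expected size at most $d\le N$ has entropy at most $d\log(eN/d)$.

Let $\xi$ be a sum of independent centered variables, each bounded by $L$ in absolute value, with total variance at most $v$. Bennett's inequality [5] implies
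$$\Pr[|\xi|>\lambda]\le2\exp\!\Big(-\frac{\lambda}{2L}\ln\Big(1+\frac{\lambda L}{v}\Big)\Big). \tag{2}$$

## 3 Storing: Random Projection

This section proves the lower bounds on $T$ in Theorems 2 and 3. Suppose that $V$ is a random projection with unit columns, and write $V^\top V=I+G$. All words $u$ with the same projection $Vu$ satisfy $u=a-Gu$ for one vector $a$. Each bit of such a word is therefore determined by the other bits through small coefficients. The following lemma makes this precise. We prove it in Appendix A.

▶ **Lemma 5** (Words with a Common Sketch). *There are constants $C_0\ge1$ and $\rho_0>0$ such that for all large $n$ there exist $G\in\mathbb R^{n\times n}$, $a\in\mathbb R^n$ and $\mathcal C\subseteq\{0,1\}^n$ with the following properties.*

- *(a) $|G_{ij}|\le C_0/\sqrt n$ for all $i,j$.*
- *(b) $|\mathcal C|\ge2^{n/2}$, and $\|u+Gu-a\|_\infty\le1/4$ for every $u\in\mathcal C$.*
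- *(c) If $0<k\le\rho_0n$ is real and $e\in[-1,1]^n$ has $\|e\|_1\le k$, then at most $k/4$ entries of $Ge$ exceed $1/16$ in absolute value.*

Put $\phi(r)=a-\frac12\mathbf 1-Gr$.

▷ **Claim 6.** Let $u\in\mathcal C$ and $r\in[0,1]^n$ satisfy $\|r-u\|_1\le k$, where $0<k\le\rho_0n$. Then $(2u_i-1)\phi_i(r)\ge3/16$ for all but at most $k/4$ indices $i$. Moreover, $r$ determines $u$.

*Proof.* Property (b) gives $(2u_i-1)\phi_i(u)\ge1/4$. Applying (c) to $r-u$ gives the first statement. Hence replacing $r$ by the indicator vector of $\{i:\phi_i(r)>0\}$ replaces the bound $k$ by $k/4$. Repeating this step, as in iterative hard thresholding [4], reaches $u$ and stays there. ◁

**Network Description.** Let $C\le K\le N/C$, and set
$$n=2K,\qquad B=\lfloor N/(2n)\rfloor,\qquad \kappa=wB\sqrt n/C_0=\Theta(\gamma).$$
The unconstrained network has $n$ groups of $B$ neurons. The weight from each neuron of group $j$ to each neuron of group $i$ is $-\kappa G_{ij}/B$, which lies in $[-w,w]$. The bias in group $i$ is $\kappa(\frac12-a_i)$. If $r$ lists the fraction of each group that fires, the next potential in group $i$ is $\kappa\phi_i(r)$.

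In the SNN, each group has $B$ excitatory and $B$ inhibitory neurons, all with the same incoming weights. The weight $-\kappa G_{ij}/B$ comes from the half of group $j$ that has the matching sign.

In both networks, we store $u\in\mathcal C$ by starting every neuron of group $i$ in state $u_i$. Unused neurons are disconnected.

**Network Analysis.** A neuron of group $i$ *misfires* if its state differs from $u_i$.

▶ **Lemma 7.** *If $\gamma\ge C$, then $\log T_{\rm free}=\Omega(\gamma N)$.*

**Proof.** Let $k=\rho_0n$, and suppose that $\|r-u\|_1\le k$ in some round. By Claim 6, outside at most $k/4$ groups, the neurons misfire in the next round independently with probability at most $e^{-\kappa/8}$. The distance can exceed $k$ only if at least $kB/2$ of these neurons misfire. For $\kappa\ge32/\rho_0$, this has probability at most
$$2^{nB}e^{-\kappa kB/16}\le e^{-\kappa\rho_0nB/32}=e^{-\Omega(\gamma N)}.$$
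Take a union bound over the rounds, and decode by Claim 6. ◀

In the SNN, the two halves of a group fluctuate separately, and property (c) does not control their difference.

▶ **Lemma 8.** *If $\gamma\ge C$, then $\log T_{\rm snn}=\Omega(\Lambda)$, where*
$$\Lambda=\frac{B\sqrt n}{32C_0}\ln\Big(1+\frac{e^{\kappa/8}}{32C_0\sqrt n}\Big).$$

**Proof.** Let $\mu_t(i)$ be the firing probability in group $i$ in round $t$, given $x_{t-1}$, with $\mu_0=u$. Put $\alpha=2e^{-\kappa/8}$, which is at most $\rho_0$ for large $C$. Condition on a past for which $\|\mu_t-u\|_1\le\alpha n$.

The potential of group $i$ in round $t+1$ is $\kappa(\phi_i(\mu_t)+\xi_i)$. Here $\xi_i$ is a sum of independent centered terms, $B$ from each group, each bounded by $L=C_0/(B\sqrt n)$. Since $\mu_t(j)(1-\mu_t(j))\le|\mu_t(j)-u_j|$, their total variance is at most $L^2B\alpha n$. Thus (2) gives $\Pr[|\xi_i|>1/16]\le2e^{-\Lambda}$.

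By Markov's inequality, except with probability $8e^{-\Lambda}/\alpha$, at most $\alpha n/4$ indices have $|\xi_i|>1/16$. In that case Claim 6 gives
$$\|\mu_{t+1}-u\|_1\le\frac{\alpha n}4+\frac{\alpha n}4+ne^{-\kappa/8}=\alpha n .$$
Since $\sqrt n\ln(1+z/\sqrt n)\ge\ln(1+z)$ for $z\ge0$, we have
$$\Lambda\ge\frac B{32C_0}\ln\Big(1+\frac1{16C_0\alpha}\Big)\ge2\ln\frac8\alpha$$
once $C$, and hence $B$ and $1/\alpha$, is large enough. So the bound on $\|\mu_t-u\|_1$ is lost with probability at most $e^{-\Lambda/2}$ per round. The state $x_T$ determines $\mu_{T+1}$, which determines $u$ by Claim 6 as long as the bound holds. ◀

If $\gamma\ge C\log K$, then $\Lambda=\Omega(B\sqrt n\,\kappa)=\Omega(wN^2/K)$. Together with Lemma 7, this proves the lower bounds in Theorem 2(1) and (2).

In general, $\Lambda=\Omega(\min\{e^{\kappa/8},\sqrt n\})$. In Theorem 3(2) we have $\gamma\ge g$ and $g_0\le g\le\log N$, so $\log\log T_{\rm snn}=\Omega(g)$. The statement there about $T_{\rm free}$ is a case of Theorem 2(2).

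## 4 Forgetting: Sketching an Arbitrary Network

We turn to the upper bounds on $T$. Fix any $w$-bounded network and $12\le K\le N$. We will alter a few rounds of its execution so that little information passes through them. If the alteration is not too unlikely, the network eventually makes it unaided.

▶ **Definition 9** (Bottleneck). *An* $R$-round bottleneck of cost $\tau$ *is a channel $Q$ from states to states with two properties.*

- *For every state $x$, we have $\mathrm{KL}(Q(x,\cdot)\,\|\,P^R(x,\cdot))\le\tau$, where $P^R$ is the network's $R$-round transition kernel.*
- *For every input distribution, the mutual information between the input and the output of $Q$ is at most $K/4$.*

▶ **Lemma 10.** *If a network has an $R$-round bottleneck of cost $\tau$ and retains $K$ bits for $T$ rounds, then $T\le41Re^{2\tau}$.*

**Proof.** Assume that $q=\lfloor T/R\rfloor\ge1$. Let $M$ be the uniform message. Let $D_t(x_t)$ be its most likely value given $x_t$, and let $\pi_t=\Pr[D_t(x_t)=M]$. The sequence $\pi_t$ is nonincreasing and $\pi_T\ge2/3$. Hence $\pi_t-\pi_{t+R}\le1/(3q)$ for some $t\le T-R$.

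Let $\mathcal E$ be the event that $D_t(x_t)$ has posterior probability at least $3/5$. Since $\pi_t\ge2/3$, we have $\Pr[\mathcal E]\ge1/6$.

By the Markov property, the posterior of $M$ given $(x_t,x_{t+R})$ equals its posterior given $x_t$. So $\pi_t-\pi_{t+R}$ is the expected difference between the posterior probabilities of $D_t(x_t)$ and $D_{t+R}(x_{t+R})$. This difference is nonnegative, and it is at least $1/5$ when $\mathcal E$ holds and the two guesses differ. Therefore
$$\eta:=\Pr[D_{t+R}(x_{t+R})\ne D_t(x_t)\mid\mathcal E]\le10/q .$$

For each message $m$, we have $\Pr[\mathcal E,\,D_t(x_t)=m]\le\frac53\Pr[M=m]$. Let $X$ be distributed as $x_t$ given $\mathcal E$. Then $D_t(X)$ takes each value with probability at most $10\cdot2^{-K}$. Draw $Y$ from $Q(X,\cdot)$. Applying (1) to the law of $(X,Y)$ and the product of its marginals gives
$$\Pr[D_{t+R}(Y)=D_t(X)]\le\frac{K/4+1}{K-\log10}\le\frac12 .$$
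Now apply (1) to the joint laws generated from $X$ by $Q$ and by $P^R$, and to the event that the guesses differ. This gives $\tau\ge\frac12\ln(1/\eta)-\ln2$. Hence $\eta\ge e^{-2\tau}/4$ and $q\le40e^{2\tau}$. ◀

### 4.1 Description of the Shadow Process

We run an altered execution $x_t$ alongside a *shadow* $y_t\in\{0,1\}^N$. The shadow starts at $y_0=0$ and learns about $x_t$ only through a random sample. Round $t$ has a sampling rate $p_t\in(0,1]$, a strength $\epsilon_t\in[0,1]$, and three steps.

**Sketching.** Put each neuron in a set $S_t$ independently with probability $p_t$. The *report* is $Z_t=\{j\in S_t:x_{t-1}(j)\ne y_{t-1}(j)\}$. The true and estimated potentials are
$$h_t=Wx_{t-1}-b,\qquad \hat h_t=Wy_{t-1}-b+\frac1{p_t}\sum_{j\in Z_t}\big(x_{t-1}(j)-y_{t-1}(j)\big)W_{\cdot j}.$$
Write $J_t=J(h_t,\hat h_t)$.

**Firing.** Draw $\zeta_t$ uniformly from $[0,1]^N$. Set $x'_t(i)=1$ if $\zeta_t(i)\le\sigma(h_t(i))$, and set $y_t(i)=1$ if $\zeta_t(i)\le\sigma(\hat h_t(i))$. The other entries are $0$.

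**Nudging.** If $\epsilon_t=0$, set $x_t=x'_t$. We use $\epsilon_t>0$ only for SNNs. Let $s_j=1$ for excitatory $j$ and $s_j=-1$ for inhibitory $j$. Call $j$ *upward* if $s_j(x'_t(j)-y_t(j))=1$, and *downward* if this quantity is $-1$.

Draw one number $v_t$ uniformly from $[0,\epsilon_t]$. Independently, reset each upward neuron to its shadow value with probability $\epsilon_t-v_t$, and each downward neuron with probability $v_t$. Let $x_t$ be $x'_t$ after these resets.

The sketching step is Maurey's sampling method [16]. Its error satisfies
$$\mathbb E\big[(\hat h_t(i)-h_t(i))^2\,\big|\,x_{t-1},y_{t-1}\big]\le\frac{w^2\,\|x_{t-1}-y_{t-1}\|_1}{p_t}. \tag{3}$$
In particular, since $J(h,h')\le\|h-h'\|_1$,
$$\mathbb EJ_1\le wN\sqrt{N/p_1}. \tag{4}$$
Short descriptions of the vector of potentials also underlie mean-field approximations of Ising models [9].

### 4.2 Analysis

Our bottleneck is the channel $x_0\mapsto x_R$.

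**Cost.** Let $\mathcal F_t$ consist of all earlier rounds together with $S_t$ and $v_t$. By data processing, the chain rule and convexity, the cost is at most the largest value over $x_0$ of
$$\sum_{t=1}^R\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_t\mid\mathcal F_t)\,\big\|\,P_{h_t}\big).$$
Given $\mathcal F_t$, the direction of a possible disagreement at $j$ is fixed by the sign of $h_t(j)-\hat h_t(j)$. The entries of $x_t$ are therefore independent, with means
$$(1-\lambda_j)\,\sigma(h_t(j))+\lambda_j\,\sigma(\hat h_t(j)),\qquad\text{where }0\le\lambda_j\le\epsilon_t. \tag{5}$$
By convexity, round $t$ costs at most $\epsilon_t\,\mathbb EJ_t$. In the last round we may instead *overwrite* the state by setting $x_R=y_R$. This costs at most $\mathbb EJ_R$.

**Information.** For $j\in Z_t$, we have $x_{t-1}(j)=1-y_{t-1}(j)$. So the shadow is a function of the reports and the vectors $\zeta_t$. The sets $S_t$ and the vectors $\zeta_t$ are independent of $x_0$. Hence, for every distribution of $x_0$,
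$$I(x_0;y_R)\le\sum_{t=1}^RH(Z_t\mid S_t)\le\sum_{t=1}^Rp_tN. \tag{6}$$

The next lemma is the only place where the upper bounds use Dale's law. An upward disagreement can only raise potentials, at every target, and a downward one can only lower them. The single parameter $v_t$ therefore moves all neurons in the same direction. A neuron that is sensitive to sampling errors must also be sensitive to $v_t$. But its firing probability can rise by at most $1$ over the whole range of $v_t$.

▶ **Lemma 11** (A Nudge Sharpens the Sketch). *In a $w$-bounded SNN, for $\epsilon_t>0$ and any values of $x'_t$ and $y_t$,*
$$\mathbb E[J_{t+1}\mid x'_t,y_t]\le\frac{wN}{p_{t+1}\,\epsilon_t}.$$

**Proof.** Write $p=p_{t+1}$, $\epsilon=\epsilon_t$ and $\delta=x'_t-y_t$. Sums below range over the support of $\delta$. Fix a target neuron $i$ and condition on $v_t=v$.

Let $a_j$ indicate that $j$ is not reset, and let $\chi_j$ indicate that $j\in S_{t+1}$. These variables are independent. The function $\alpha_j(v)=\Pr[a_j=1]$ has derivative $s_j\delta_j$. Put $c_j=W_{ij}\delta_j$ and $h^0=(Wy_t-b)(i)$. The two potentials of neuron $i$ in round $t+1$ are
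$$h=h^0+\sum_jc_ja_j,\qquad\hat h=h^0+\sum_j\frac{c_j}p\,a_j\chi_j .$$
Let $\hat h^{(j)}$ be $\hat h$ with term $j$ omitted, and define
$$\Delta_j(v)=\mathbb E\big[\sigma(\hat h^{(j)}+c_j/p)-\sigma(\hat h^{(j)})\big].$$
By Dale's law, $c_j$ is zero or has sign $s_j\delta_j$. Since $\sigma$ is increasing, the same holds for $\Delta_j(v)$.

Given the $a_j$, the potential $h$ is fixed and $\hat h-h$ has mean zero. Thus $\mathbb E[(\hat h-h)\sigma(h)]=0$, and
$$\begin{aligned}\mathbb E\big[(\hat h-h)(\sigma(\hat h)-\sigma(h))\big]&=\sum_jc_j\,\mathbb E\big[a_j(\chi_j/p-1)\,\sigma(\hat h)\big]\\&=(1-p)\sum_jc_j\,\alpha_j(v)\,\Delta_j(v)\ \le\ w\sum_j|\Delta_j(v)|.\end{aligned}\tag{7}$$

Now let $f(v)=\mathbb E\,\sigma(\hat h)$. This is multilinear in the probabilities $p\,\alpha_j(v)$ of the independent events $a_j\chi_j=1$, with partial derivatives $\Delta_j(v)$. As in the Margulis–Russo formula [10, Section 2.4], the chain rule gives
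$$f'(v)=p\sum_js_j\delta_j\,\Delta_j(v)=p\sum_j|\Delta_j(v)| .$$
So (7) is at most $wf'(v)/p$. Since $0\le f\le1$, its average over $v\in[0,\epsilon]$ is at most $w/(p\epsilon)$. Summing over $i$ proves the lemma. ◀

### 4.3 Proof of Theorem 2

Section 3 gave the lower bounds, so it remains to prove the upper bounds.

**Part (1).** A more accurate shadow makes a stronger nudge affordable, and Lemma 11 then makes the shadow more accurate again. Set
$$R=1+\lceil\tfrac12\log K\rceil,\qquad p_t=p=\frac K{4RN},\qquad\epsilon_t=2^{t-R}.$$
Nudge in rounds $1,\dots,R-1$ and overwrite in round $R$. Each round $t\le R$ costs at most $\epsilon_t\mathbb EJ_t$.

Since $\epsilon_1\le K^{-1/2}$ and $pN\le K$, inequality (4) bounds the cost of round $1$ by $wN/p$. By Lemma 11, each later round costs at most $\epsilon_twN/(p\epsilon_{t-1})=2wN/p$. The total cost is at most $8R^2wN^2/K$. By (6), the information is at most $RpN=K/4$. Lemma 10 gives
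$$T_{\rm snn}\le41R\exp\big(16R^2wN^2/K\big).$$

**Part (2).** Take $R=1$ and $p_1=K/(4N)$, and overwrite. By (4), (6) and Lemma 10,
$$T_{\rm free}\le41\exp\big(4wN^2/\sqrt K\big). \tag{8}$$
Both of these bounds hold for all $w>0$ and $12\le K\le N$.

**Part (3).** Let $d=cK/\log^2(N/K)$ for a small constant $c$. For $C\ge c^{-1/2}$, the hypothesis gives $w^2N^2\le d$. Use no nudges, so that the cost is zero. Set $p_t=\min\{1,4^{t-1}d/N\}$, and let $R=O(\log(N/d))$ be the first round with $p_R=1$.

We claim that $\mathbb E\|x_t-y_t\|_1\le N/4^t$ for $t<R$. This is clear for $t=0$. As $\sigma$ is $\frac14$-Lipschitz, (3) and induction give
$$\mathbb E\|x_t-y_t\|_1\le\frac{wN}4\sqrt{\frac{\mathbb E\|x_{t-1}-y_{t-1}\|_1}{p_t}}\le\frac{wN}{\sqrt d}\cdot\frac N{4^t}\le\frac N{4^t}.$$
Hence $\mathbb E|Z_t|\le d$ for all $t\le R$. In round $R$ we have $\hat h_R=h_R$, so $x_R=y_R$. By the first inequality in (6), the information is at most
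$$Rd\log(eN/d)=O\big(c\log^2(1/c)\big)\,K,$$
which is at most $K/4$ for small $c$. Lemma 10 gives $T_{\rm free}\le41R=O(\log(N/K))$. ◀

Theorem 3(1) uses a single, very weak nudge. We give its proof in Appendix B.

## 5 Writing: Recursive Sketching

We now prove Theorem 4. The module consists of a recurrent *store* and a feedforward *encoder*. The recursive use of check symbols follows Spielman's codes [21], and the sketches are randomized Hadamard transforms as in [1]. By padding $u$ with zeros, we may assume that $K$ is a power of $4$.

### 5.1 Complete Network Description

**The codeword.** Let $n_\ell=K/4^\ell$, and let $L$ be the first index with $n_L\le16\log N$. For $\ell<L$, put
$$m_\ell=\lfloor n_\ell/(8\log N)\rfloor,\qquad\Gamma_\ell=4\sqrt{n_\ell\ln N}.$$
Form $A_\ell$ by drawing $m_\ell$ independent uniform rows of the $\pm1$ Walsh–Hadamard matrix of order $n_\ell$, and then multiplying the columns by independent random signs.

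Set $z_0=u$. The word $z_{\ell+1}$ lists the positive and negative parts of the entries of $A_\ell z_\ell$ in binary, keeping the place values that are at most $\Gamma_\ell$. This takes at most $2m_\ell\log N\le n_{\ell+1}$ bits, and we pad with zeros. The *codeword* of $u$ is $(z_0,\dots,z_L)$.

The word $z_\ell$ is independent of $A_\ell$. Each entry of $A_\ell z_\ell$, and each off-diagonal entry of $A_\ell^\top A_\ell$, is therefore distributed as a sum of at most $n_\ell$ independent signs. By Hoeffding's inequality, with probability $1-O(N^{-6})$ all these entries, at all levels, have absolute value at most $\Gamma_\ell$. We assume this event from now on. (If an off-diagonal entry is too large, we use the empty network, so that the weight bound always holds.)

For $\ell<L$, the identity
$$z_\ell=\frac1{m_\ell}\Big(A_\ell^\top(A_\ell z_\ell)-(A_\ell^\top A_\ell-m_\ell I)\,z_\ell\Big)$$
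expresses each bit of $z_\ell$ as a linear form in the bits of $z_{\ell+1}$ and $z_\ell$. The coefficients do not depend on $u$. Their absolute values are at most
$$\Gamma_\ell/m_\ell=O\big(2^\ell\log^{3/2}N/\sqrt K\big).$$
For a bit of $z_L$, we take the form to be the bit itself, which obeys the same bound.

**Parameters.** By the fast Walsh–Hadamard transform, the codeword is computed by a layered Boolean circuit of depth $\mathrm{polylog}\,N$ and width $n=K\,\mathrm{polylog}\,N\ge K$. Each gate is an AND or an OR of two literals from the previous layer. Wire $0$ of every layer is constantly true.

For a large constant $C_1$ and a small constant $c$, set
$$B=\Big\lfloor\frac N{K\log^{C_1}N}\Big\rfloor,\qquad\theta=\frac{c\,wB\sqrt K}{\log^{3/2}N}.$$
If $C'$ is large enough, then $B\ge\log^2N$, $\theta\ge10\ln N$ and $\theta\ge2w$.

A *pool* consists of equally many excitatory and inhibitory neurons with the same incoming weights and bias. A pool delivers a given signed amount to a target by dividing it evenly over the half with the matching sign.

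**The store.** Each bit of $z_\ell$ has a pool with $2^\ell B$ neurons of each type, for a total of $O(BK)$ neurons. The potential in this pool is $2\theta\Phi-\theta$, where $\Phi$ is the linear form of the bit. Each weight is $O(\theta\log^{3/2}N/(B\sqrt K))$, and so is at most $w$ in absolute value. One excitatory neuron from each pool of $z_0$ serves as an output.

**The wires.** Each wire of the circuit has a *true* pool and a *false* pool, each with $B$ neurons of each type. A layer *carries* $s\in\{\pm1\}^n$ if exactly the pools named by $s$ fire, where $+1$ means true.

In the first layer, a pool has bias $\theta$ and weight $2\theta$ from the corresponding input neuron. For a constant wire, the appropriate pool is connected to both input neurons of the first bit.

**The relays.** A pool alone may be too weak to drive a gate, so we spread each layer over a *relay* of $nB$ pairs of neurons. Pair $r$ has one excitatory member, one inhibitory member, and an independent uniform vector $q_r\in\{\pm1\}^n$.

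Both members have bias $\theta$. The pool of wire $j$ with value $s_j$ delivers $q_r(j)s_j/\sqrt n+\theta/n$ to each member. Their potential is thus $-\theta$ after a silent layer, and $\langle q_r,s\rangle/\sqrt n$ after a layer that carries $s$.

Let $X$ be a sum of $n$ independent signs, divided by $\sqrt n$. By symmetry,
$$\mathbb E\big[q_r\,\sigma(\langle q_r,s\rangle/\sqrt n)\big]=\beta s,\qquad\beta=\frac{\mathbb E[X(\sigma(X)-\frac12)]}{\sqrt n}.$$
The Paley–Zygmund inequality gives $\Pr[|X|\ge1/2]\ge3/16$, so $\beta=\Omega(1/\sqrt n)$.

For $\psi\in\mathbb Z^n$ with $\|\psi\|_1\le4$, define
$$E_\psi=\frac1{\beta nB}\sum_r\langle\psi,q_r\rangle\,f_r,$$
where $f_r\in\{0,1\}$ is the state of the member of pair $r$ whose type matches the sign of $\langle\psi,q_r\rangle$. A silent relay has $E_\psi=0$. After a layer that carries $s$, the terms are independent over the choice of the $q_r$ and the spikes. Hoeffding's inequality then gives
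$$\Pr\big[|E_\psi-\langle\psi,s\rangle|>1/2\big]\le2e^{-\Omega(\beta^2nB)}=2e^{-\Omega(B)}. \tag{9}$$

**The gates.** Each pool in the next layer must compute an AND or an OR of two literals. For false pools this follows from De Morgan's laws. Choose $\psi$ so that $\langle\psi,s\rangle=\pm s_j\pm s_{j'}$ for an AND, and $\langle\psi,s\rangle=\pm s_j\pm s_{j'}+2s_0$ for an OR. This value is at least $2$ if the pool should fire, and at most $0$ otherwise. Give the pool the potential $2\theta E_\psi-2\theta$.

Finally, the last relay adds $4\theta E_\psi$ to the potential of each pool in the store, where $\psi$ is the unit vector of the corresponding codeword bit.

All weights into and out of the relays are $O(\theta/(B\sqrt n))$, and so are at most $w$ in absolute value. The network has $BK\,\mathrm{polylog}\,N\le N$ non-input neurons when $C_1$ is large.

### 5.2 Correctness

**Proof of Theorem 4.** We first follow the input through the encoder. Suppose that the estimate in (9) holds each time it is used. Suppose also that every neuron that should fire or be silent, and has potential at least $\theta$ on the correct side of zero, behaves accordingly.

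Then the layers carry their correct values one after another, two rounds apart, and are silent at all other times. The last relay changes the potentials in the silent store from $-\theta$ to at least $\theta$ for the ones of the codeword, and to at most $-3\theta$ for its zeros.

So after $\mathrm{polylog}\,N$ rounds the network is in the state $x^*$ in which the store holds the codeword and the encoder is silent. The probability of any failure so far, including in the choice of the $A_\ell$, is at most
$$O(N^{-6})+N\,\mathrm{polylog}\,N\cdot\big(e^{-\theta}+2e^{-\Omega(B)}\big)=O(N^{-2}).$$

From the state $x^*$, every neuron's potential favors its value in $x^*$ by at least $\theta$. Let $k=\theta/(2w)\ge1$. If a state differs from $x^*$ in at most $k$ neurons, each potential changes by at most $\theta/2$. Each neuron then differs from $x^*$ in the next round with probability at most $e^{-\theta/2}$. More than $k$ neurons do so with probability at most
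$$(Ne^{-\theta/2})^k\le e^{-\theta k/4}.$$

Hence the network stays within distance $k$ of $x^*$ for $e^{\theta k/8}$ rounds, except with probability $e^{-\theta k/8}\le N^{-5/4}$. From any state within this distance, the next state is exactly $x^*$, except with probability $Ne^{-\theta/2}\le N^{-4}$. Finally, for large $C'$,
$$\frac{\theta k}8=\frac{\theta^2}{16w}=\Omega\Big(\frac{wB^2K}{\log^3N}\Big)\ge\frac{wN^2}{K\log^{C'}N}.\qquad◀$$

## A Additional Proofs: Random Projection

**Proof of Lemma 5.** Fix $\eta>0$ so small that an $\mathcal N(0,\eta^2)$ variable, rounded to the nearest multiple of $1/2$, has entropy at most $1/4$. We then choose a large constant $s$, and after it a small constant $\rho_0$.

Let $m=\lceil n/s\rceil$, and let $V$ have independent columns $V_1,\dots,V_n\sim\mathcal N(0,I_m/m)$. Let $\mathrm{clip}$ denote projection onto $[-s/\sqrt m,s/\sqrt m]$. Define
$$G_{ii}=0,\qquad G_{ij}=\mathrm{clip}\langle V_i,V_j\rangle\quad(i\ne j).$$
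Property (a) holds with $C_0=s^{3/2}$.

**Approximate rank.** For $i\ne j$, the variable $X=\langle V_i,V_j\rangle$ has $\mathbb EX^2=1/m$ and $\mathbb EX^4\le9/m^2$. Also $(X-\mathrm{clip}X)^2\le mX^4/s^2$ and $\mathbb E(1-\|V_i\|^2)^2=2/m$. So for $F=I+G$ and large $n$,
$$\mathbb E\|F-V^\top V\|_{\rm Frob}^2\le\frac{9n}s+2s\le\frac{10n}s,\qquad\mathbb E\|F\|_{\rm Frob}^2\le2sn.$$
By Markov's inequality, with probability at least $1/2$ the two squared norms are at most $40n/s$ and $8sn$. Since $V^\top V$ has rank at most $m$, the singular values $\lambda_1\ge\dots\ge\lambda_n$ of $F$ then satisfy
$$\sum_i\lambda_i^2\le8sn,\qquad\sum_{i>m}\lambda_i^2\le\frac{40n}s. \tag{10}$$

**Property (b).** We show that (10) implies (b), by an entropy pigeonhole argument in the manner of Spencer [20]. Let $U$ be uniform on $\{0,1\}^n$, and let $\xi\sim\mathcal N(0,\eta^2I)$ be independent of $U$. The Gaussian has maximum entropy for its covariance. Using concavity for the first $m$ singular values and $\ln(1+z)\le z$ for the others,
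$$\ln2\cdot I(U;FU+\xi)\le\frac12\sum_i\ln\Big(1+\frac{\lambda_i^2}{4\eta^2}\Big)\le\frac ns\ln\Big(1+\frac{2s^2}{\eta^2}\Big)+\frac{5n}{s\eta^2}.$$
Choose $s$ so that this gives $I(U;FU+\xi)\le n/4$.

Let $\bar\xi$ be $\xi$ rounded entrywise to the nearest multiple of $1/2$, and put $Y=FU+\xi-\bar\xi$. Then $\|FU-Y\|_\infty\le1/4$ always, and
$$I(U;Y)\le I(U;FU+\xi)+H(\bar\xi)\le n/2.$$
Hence $H(U\mid Y)\ge n/2$. So for some value $a$ of $Y$, at least $2^{n/2}$ words $u$ satisfy $\|Fu-a\|_\infty\le1/4$. These words form $\mathcal C$.

**Property (c).** For an integer $k$ with $1\le k\le2\rho_0n$, let $\Sigma_k$ be the set of vectors in $\{0,\pm1\}^n$ with at most $k$ nonzero entries. By the standard bound on the norm of a Gaussian matrix, $\|V\|\le3\sqrt s$ with probability at least $1-e^{-n/2}$.

Take $y,z\in\Sigma_k$ with disjoint supports. Condition on the columns indexed by the support of $z$, and suppose that they form a matrix of norm at most $3\sqrt s$. Then $y^\top Gz$ is an odd function of the standard Gaussian vectors $\sqrt m\,V_i$, for $i$ in the support of $y$. Its gradient in each of these vectors has norm at most $3\sqrt{sk/m}$, so it is $3k\sqrt{s/m}$-Lipschitz. Gaussian concentration [5] gives
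$$\Pr\big[y^\top Gz>k/512\big]\le\exp\Big(-\frac m{18\cdot512^2\,s}\Big).$$
There are $\exp(O(\rho_0\log(1/\rho_0))\,n)$ triples $(k,y,z)$. For small $\rho_0$, with probability $1-o(1)$, the bound $y^\top Gz\le k/512$ therefore holds for all of them.

For arbitrary $y,z\in\Sigma_k$, the zero diagonal of $G$ gives $y^\top Gz=4\,\mathbb E[y_\Pi^\top Gz_{\Pi^c}]$, where $\Pi$ is a uniform subset of $[n]$ and subscripts denote restriction. Hence $y^\top Gz\le k/128$.

Now let $k$ be real and let $e$ be as in (c). If $k<1$, then $\|Ge\|_\infty\le C_0/\sqrt n\le1/16$ for large $n$. Otherwise put $k'=\lceil k\rceil\le2k$. The vector $e$ lies in the convex hull of $\Sigma_{k'}$. So the $k'$ largest absolute values of entries of $Ge$ sum to at most $k'/128\le k/64$. If more than $k/4$ entries exceeded $1/16$, this sum would exceed $k/64$.

Thus (10) and (c) hold together with positive probability. ◀

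## B Detailed Analysis of Forgetting at Linear Capacity

**Proof of Theorem 3(1).** Put $p=\rho/20$. If $w>p^2$, then $N<g^2/p^4$, and (8) gives $\log T_{\rm snn}=O(gN)=O(g^3)$. So assume that $w\le p^2$.

Run the shadow process for $R=2$ rounds, with
$$p_1=p_2=p,\qquad\epsilon_1=w/p^2,\qquad\epsilon_2=0,$$
and with no overwrite. We add one extra report, so that neurons with a poorly estimated potential are never nudged.

**The extra report.** Let $\mathcal B=\{j:|\hat h_1(j)-h_1(j)|>Ag\}$, for a constant $A$. By (3) and Chebyshev's inequality, $\mathbb E|\mathcal B|\le N/(pA^2)$. Between firing and nudging in round $1$, report
$$Z'=\{j\in\mathcal B:x'_1(j)\ne y_1(j)\},$$
and flip $y_1$ on this set. Choose $A=A(\rho)$ large enough that $H(Z')\le pN$. Lemma 11 holds for any values of $x'_1$ and $y_1$, so
$$\mathbb EJ_2\le\frac{wN}{p\,\epsilon_1}=pN.$$

**Cost.** Round $2$ is unaltered. In round $1$, the set $\mathcal B$ is determined by $\mathcal F_1$, and its neurons keep their true distribution.

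For $j\notin\mathcal B$, write $\mu=\sigma(h_1(j))$ and $\hat\mu=\sigma(\hat h_1(j))$. Both $\ln\sigma$ and $\ln(1-\sigma)$ are $1$-Lipschitz, so $|\hat\mu-\mu|\le e^{Ag}\min\{\mu,1-\mu\}$. The KL divergence is at most the $\chi^2$ divergence. By (5), neuron $j$ therefore costs at most
$$\frac{\epsilon_1^2(\hat\mu-\mu)^2}{\mu(1-\mu)}\le\epsilon_1^2e^{2Ag}.$$
The total cost is at most $N\epsilon_1^2e^{2Ag}=g^2e^{2Ag}/p^4=2^{O(g)}$.

**Information.** Let $Y=(S_1,S_2,\zeta_1,Z_1,Z',Z_2)$. As in (6), $I(x_0;Y)\le3pN$. The estimate $\hat h_2$ is a function of $Y$, while $x_2$ has law $P_{h_2}$ given everything that precedes its firing step. Using $P_{\hat h_2}$ as a reference distribution and applying convexity,
$$I(x_0;x_2\mid Y)\le\frac{\mathbb E\,\mathrm{KL}(P_{h_2}\|P_{\hat h_2})}{\ln2}\le\frac{\mathbb EJ_2}{\ln2}\le2pN.$$
Hence $I(x_0;x_2)\le5pN\le K/4$.

We have built a two-round bottleneck of cost $2^{O(g)}$, and Lemma 10 gives $T_{\rm snn}\le2^{2^{O(g)}}$. Together with Section 3 and Theorem 2(2), this also proves Theorem 3(2). ◀
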